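# Fair Federated Learning from Rankings Alone: Lower and Upper Bounds for the GIFAIR-FL Objective

Claude

*Autonomous unpublished manuscript*

**Abstract.** `GIFAIR-FL` promotes fairness among $d$ groups of clients with weights that depend on the group losses only through their ordering. In this paper we ask how many rounds are needed to minimize its objective when the server receives gradients and this ordering at a common model, but no loss values. Suppose that the losses are smooth and strongly convex with a fixed condition number, the client weights are nonnegative, the minimizer has norm at most $1$, and broadcast models have norm at most $R\ge2$. At high accuracy and up to logarithmic factors, we show that the answer is $1+(d/R^2)^{1/4}$ for the Euclidean norm and $1+(d/R)^{1/3}$ for the $\ell_1$ norm, and that no norm is worse than $\ell_1$. The upper bounds come from a deterministic algorithm whose round count is polylogarithmic in the accuracy. The lower bounds hold for randomized algorithms with unlimited access to gradients, on quadratics that one report of loss values would solve exactly. If the condition number may be large, about $d^{1/3}$ rankings are necessary even with unrestricted broadcasts.

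## 1 Introduction

Phones, vehicles and factory equipment now take part in training the models that they use. In federated learning (FL), these devices keep their data and send updates to a central server (McMahan et al. 2017). A model that is good on average can still serve some devices badly, so many FL methods give more weight to clients with a high loss.

`GIFAIR-FL` (Yue et al. 2021) does this with very little information. It adds the pairwise differences between group losses to the average loss. The resulting client weights depend only on how the groups are ordered. Each round therefore combines gradients, which describe how the losses change, with a ranking, which tells the server who is worse off.

Yue et al. state an $\mathcal O(1/T)$ rate after $T$ iterations for strongly convex losses. Their theory requires the exact ranking at the global model, and they point out that obtaining it takes extra communication. At this rate, accuracy $\epsilon$ takes on the order of $1/\epsilon$ rankings. It is natural to ask how far any algorithm with the same information can reduce this number.

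The question differs from the usual ones in optimization. Gradients determine each loss up to an additive constant. These constants are irrelevant to the average loss, but they decide where the fair solution lies. A ranking measures the gap between two groups only when the broadcast model makes them change places, and one model cannot exchange all pairs at once.

**Contribution:** We take the fairness parameter $\lambda$ in the range that keeps client weights nonnegative. We assume that the minimizer has norm at most $1$ and that broadcast models have norm at most $R\ge 2$. For smooth, strongly convex losses with condition number $\kappa$, we prove the following bounds on the number of rounds.

| Norm | Lower bound, randomized, $\kappa=1$ | Upper bound, deterministic |
|---|---|---|
| Euclidean | $\Omega\big((d/R^2)^{1/4}/\log d\big)$ | $\tilde{\mathcal O}\big(\kappa(1+(d/R^2)^{1/4})\big)$ |
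| $\ell_1$ | $\Omega\big((d/R)^{1/3}/\log d\big)$ | $\tilde{\mathcal O}\big(\kappa(1+(d/R)^{1/3})\big)$, for every norm |

Here $\tilde{\mathcal O}$ hides logarithms of $d$, $1/\epsilon$ and a gradient bound. The lower bounds concern reducing the initial optimality gap by a constant factor, on instances with gradients of size polynomial in $1/\lambda$. They hold **for any number of local steps**.

Thus, for fixed $\kappa$, the dependence on $1/\epsilon$ can be made **polylogarithmic**, at the price of a fractional power of $d$ that **cannot be lowered**. We also show that $\Omega(d^{1/3}/\log d)$ rankings are necessary with no bound on the broadcasts, if $\kappa$ may be of order $d^2/\lambda$.

**Organization:** Sec. 2 defines the model and reviews related work. Sec. 3 gives the hard instances and the lower bounds. Sec. 4 presents the matching algorithm and discusses limitations. Sec. 5 concludes, and the Appendix contains the proofs.

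## 2 Background

**Notation:** There are $K$ clients with losses $F_k:\mathbb R^D\to\mathbb R$ and positive weights $p_k$ summing to one. They are partitioned into $d\ge2$ groups $\mathcal A_1,\dots,\mathcal A_d$, and client $k$ belongs to group $s_k$. The loss of group $i$ is $L_i=|\mathcal A_i|^{-1}\sum_{k\in\mathcal A_i}F_k$. We write $\|\cdot\|_2$ for the Euclidean norm and $\|\cdot\|$ for a given norm with closed unit ball $\mathcal B$.

**Brief background on `GIFAIR-FL`:** The objective is

$$H(\theta)=\sum_{k}p_kF_k(\theta)+\lambda\sum_{i<j}|L_i(\theta)-L_j(\theta)|,\qquad 0<\lambda\le\lambda_{\max}=\min_k\frac{p_k|\mathcal A_{s_k}|}{d-1}.$$

For a permutation $\sigma$ of $[d]$, put $w^\sigma_k=p_k+\lambda(2\sigma(s_k)-d-1)/|\mathcal A_{s_k}|$. These weights are nonnegative and sum to one, and

$$H(\theta)=\max_\sigma\sum_kw_k^\sigma F_k(\theta).\tag{1}$$

The maximum is attained when $\sigma$ ranks the groups by increasing loss, which gives the weights in Lemma 1 of Yue et al. (2021). Some group has total weight at most $1/d$, so $\lambda\le 1/(d(d-1))$.

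**Assumption 1.** Every $F_k$ is $L$-smooth and $\mu$-strongly convex in the Euclidean norm. We put $\kappa=L/\mu$.

**Assumption 2.** The minimizer $\theta^*$ of $H$ lies in $\mathcal B$, and $\|\nabla F_k\|_2\le G$ on $\mathcal B$.

By (1), $H$ is $\mu$-strongly convex and is nondecreasing in each $F_k$. We write $H^*=H(\theta^*)$.

**Defining ordinal feedback:** Fix $R\in[2,\infty]$.

**Definition 1.** In an *ordinal round*, the server broadcasts a model $\theta$ with $\|\theta\|\le R$. It receives every $\nabla F_k(\theta)$ and the ranking, that is, $\operatorname{sign}(L_i(\theta)-L_j(\theta))$ for all $i,j$.

The server knows the groups, the weights and the parameters in the assumptions. Its computation is unrestricted.

### 2.1 Literature Overview

**Fair FL with loss values:** Agnostic FL (Mohri et al. 2019), superquantile aggregation (Pillutla et al. 2021) and `Scaff-PD` (Yu et al. 2023) also optimize a worst case over client weights. When loss values and individual gradients are available, objectives of the form (1) can be minimized at a linear rate that does not depend on $d$ (Nesterov 2018, Sec. 2.3). Lan and Zhang (2023) determine the optimal communication complexity in that setting.

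**Methods that need only a ranking:** An ordinal round yields a subgradient of $H$. The subgradient method therefore needs $\mathcal O(G^2/(\mu\epsilon))$ rounds, and cutting-plane methods need $\tilde{\mathcal O}(D)$ (Nemirovski and Yudin 1983). The classical lower bounds, and their distributed versions (Arjevani and Shamir 2015), work by hiding gradients. They do not apply when the losses are known up to constants.

**Comparisons and unknown constraints:** Jamieson et al. (2012) optimize by comparing one function at two points, whereas we compare many functions at one point. Bei et al. (2015) solve linear programs from reports of a single violated constraint. Clarkson (1995) uses the set of all violated constraints, with the constraints given explicitly.

**Sources of our techniques:** The lower bound reduces to pointer chasing (Nisan and Wigderson 1993). We analyze it by fixing the entries of a permutation that have become too predictable. This idea comes from Unruh (2007), Göös et al. (2016) and Coretti et al. (2018), and Mao et al. (2025) apply it to two-party pointer chasing. We need a version with many permutations and parallel questions, which we prove directly.

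The algorithm uses linearized losses as in Nesterov (2018), projections onto shrinking level sets (Ben-Tal and Nemirovski 2005), and the splitting of intervals at dyadic pivots (Alon and Schieber 1987). We are not aware of earlier bounds that are specific to the model of Definition 1.

## 3 Hidden Routes: a Lower Bound on Rankings

We build an instance whose minimizer is supported on a long path through a known graph. Each edge is represented by two groups that are adjacent in the ranking. The unknown gap between them decides whether the edge is active.

### 3.1 Construction

Let $R$ be finite and choose the parameters as follows. We assume that $M_0$ exceeds a large constant multiple of $\log d$, since otherwise our lower bounds are trivial.

| Norm | $M_0$ | $\gamma$ | $Q$ |
|---|---|---|---|
| Euclidean | $\lfloor (d/(64R^2))^{1/4}\rfloor$ | $M_0^{-3/2}$ | $8R^2M_0^3$ |
| $\ell_1$ | $\lfloor (d/(32R))^{1/3}\rfloor$ | $M_0^{-2}$ | $4RM_0^2$ |

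Let $W=2^q$ be the least power of two with $W\ge Q$. Put $N=\lfloor (M_0-1)/(2q-1)\rfloor$ and $M=N(2q-1)+1\le M_0$.

We use the following theorem of Beneš (1964). There is a directed graph with $2q$ layers of $W$ vertices, with edges between consecutive layers and all in-degrees and out-degrees at most two, in which every permutation of $[W]$ is realized by $W$ vertex-disjoint paths from the first layer to the last. Fix one such routing for each permutation.

Join $N$ copies in series, identifying the last layer of each with the first layer of the next. This gives layers $0,\dots,M-1$ and at most $2WM\le4QM_0\le d/2$ edges, which we number $1,2,\dots$. Given permutations $\pi_1,\dots,\pi_N$, call an edge *live* if it belongs to the routing of its copy. The live edges form $W$ disjoint paths. Let $v_0,\dots,v_{M-1}$ be the one that starts at a fixed vertex $v_0$ of layer $0$.

The model has one coordinate per vertex, so $D\le d$. For edge number $e$, from $v$ to $v'$, put

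$$z_{2e-1}(\theta)=3R(2e-1)+\theta_v-\theta_{v'},\qquad z_{2e}(\theta)=3R(2e-1)+\gamma\quad\text{if $e$ is live}.$$

Every other $z_i$ is the constant $3Ri$. Let $a=\gamma M(M+1)/2$ and $\zeta=a/(2\lambda)$. All clients of group $i$ have the loss

$$L_i(\theta)=\tfrac12\|\theta\|_2^2+\langle c,\theta\rangle+\zeta z_i(\theta).\tag{2}$$

We choose $c$ so that the linear part of $\sum_kw_k^{\mathrm{id}}F_k$ is $-a\theta_{v_0}$. Only the additive constants in (2) depend on the permutations.

**Lemma 1.** *The instance (2) has the following properties.*

1. *If $\|\theta\|\le R$, at most $Q$ edges satisfy $\theta_v-\theta_{v'}\ge\gamma$. The ranking at $\theta$ is determined by $\theta$ and by which of these edges are live.*
2. *The minimizer has $\theta^*_{v_j}=\gamma(M-j)$ and is zero elsewhere. It lies in $\mathcal B$, and $H(0)-H^*\le\gamma^2M^3$.*

A ranking thus answers at most $Q$ yes-or-no questions, each about one permutation. The next lemma shows that this advances knowledge of the path by only a constant number of permutations on average.

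**Lemma 2.** *Let $W\ge Q$ be even, and let $\pi_1,\dots,\pi_N$ be independent uniform permutations of $[W]$. Fix $o_0$ and put $o_n=\pi_n(o_{n-1})$. In each of $C$ rounds, a deterministic strategy asks at most $Q$ yes-or-no questions. Each question concerns one permutation and is chosen from the answers of earlier rounds.*

*Then there are a $\sigma$-field $\mathcal F$ containing all the answers and an $\mathcal F$-measurable index $\phi\in[N+1]$ with $\mathbb E\phi\le1+33C$, such that the permutations are independent given $\mathcal F$. Moreover, on $\{\phi\le N\}$, the value $o_{\phi-1}$ is determined by $\mathcal F$, and $\Pr(o_\phi=o\mid\mathcal F)\le16/W$ for every $o$.*

### 3.2 Lower Bound Guarantees

Call an algorithm *informed* if it is told every $F_k$ up to an additive constant. Such an algorithm can simulate any number of local gradient steps. We say that an algorithm *solves* an instance if, with probability at least $1/2$, its output satisfies

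$$H(\hat\theta)-H^*\le10^{-3}\,(H(0)-H^*).$$

In both theorems the groups, the weights $p_k$ and $\lambda\in(0,\lambda_{\max}]$ are arbitrary, and $c_0>0$ is a universal constant.

**Theorem 1.** *Let $2\le R<\infty$. Suppose that an informed randomized algorithm uses at most $C$ ordinal rounds and solves every instance with $D\le d$, $\theta^*\in\mathcal B$, and quadratic losses with identity Hessian. Then*

$$C\ge\Big\lfloor c_0\frac{(d/R^2)^{1/4}}{\log d}\Big\rfloor\ \text{ for the Euclidean norm},\qquad C\ge\Big\lfloor c_0\frac{(d/R)^{1/3}}{\log d}\Big\rfloor\ \text{ for the }\ell_1\text{ norm}.$$

**Remark 1.** Values and gradients at one point determine these losses. A server that uses loss values can therefore find $\theta^*$ exactly after one round. The whole cost in Theorem 1 comes from replacing values with ranks.

The bound on the broadcasts can be traded for curvature.

**Theorem 2.** *Let $R=\infty$. There is a family of instances with $D\le d$, $\|\theta^*\|_1\le1$, $\mu=1$ and $L=\mathcal O(d^2/\lambda)$ such that every informed randomized algorithm that solves all of them needs at least $\lfloor c_0d^{1/3}/\log d\rfloor$ ordinal rounds.*

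## 4 `RANK-PROBE`: a Matching Algorithm

The algorithm works in phases. A phase starts at $x\in\mathcal B$ with a known bound $\Delta\ge H(x)-H^*$, and begins with one ordinal round at $x$. We relabel the groups so that $L_0(x)\le\dots\le L_{d-1}(x)$. For $i\le j$, define

$$g_{ij}=L_j(x)-L_i(x),\qquad u_{ij}(v)=\langle\nabla L_i(x)-\nabla L_j(x),v\rangle.$$

The gap $g_{ij}$ is unknown, while $u_{ij}$ is known. Assumption 1 gives

$$\big|L_j(x+v)-L_i(x+v)-g_{ij}+u_{ij}(v)\big|\le\tfrac L2\|v\|_2^2.\tag{3}$$

Let $\xi=\sum_kw_k^\sigma\nabla F_k(x)$ for the current order $\sigma$, and put

$$\Phi(v)=\langle\xi,v\rangle+2\lambda\sum_{i<j}(u_{ij}(v)-g_{ij})_+.$$

Linearizing each $F_k$ in (1) at $x$ gives exactly $H(x)+\Phi(v)$. Hence

$$H(x)+\Phi(v)\le H(x+v)\le H(x)+\Phi(v)+\tfrac L2\|v\|_2^2.\tag{4}$$

The plan is to measure the small gaps first, many at a time. We then propose steps that ignore the unmeasured gaps, and test each proposal. A gap that is badly overshot gets measured by that test, so it spoils only one proposal. Averaging the proposals dilutes the damage.

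### 4.1 Algorithm

Put $h=\lceil\log_2d\rceil$ and

$$\alpha=\frac1{1440h\kappa},\qquad r=\alpha\sqrt{2\Delta/\mu},\qquad\delta=2Lr^2,\qquad Z=\{v:\|v\|\le1,\ \|v\|_2\le r\}.$$

Let $\Lambda\ge h$ be the least integer with $2^\Lambda\delta\ge4Gr\sqrt d$. Put $\omega_{ij}=\max_{v\in Z}|u_{ij}(v)|$, which is at most $2^\Lambda\delta$.

Set $\nu=2$ for the Euclidean norm and $\nu=1$ otherwise, and define

$$S=\max\big\{2,\lceil(d/R^\nu)^{1/(\nu+2)}\rceil\big\},\qquad\beta=S^{-(\nu+1)/2}.$$

**Levels:** For $\ell\in[h]$, split $\{0,\dots,2^h-1\}$ into $n_\ell=2^{h-\ell}$ consecutive blocks of length $2^\ell$. The *pivot* of a block is the first index of its right half. We ignore indices above $d-1$ and blocks whose pivot is such an index.

A pair $i<j$ takes the level $\ell$ and the pivot $m$ of the smallest block containing it, so $i<m\le j$. For the analysis we write $b_{ij}=g_{ij}+n_\ell\delta$.

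**Probes:** A *level-$\ell$ probe* is a vector $v$ with $\|v\|\le R-1$ and $\|v\|_2\le2r\sqrt{n_\ell}$. It is also a probe at every lower level, and each point of $Z$ is a probe at all levels. To *execute* it, the server runs ordinal rounds at $x\pm2^{-k}v$ for $k=0,\dots,\Lambda$.

Whenever a round at $x+v'$ shows $L_j<L_i$ with $i<j$, the server records the inequality $g_{ij}\le u_{ij}(v')+\frac L2\|v'\|_2^2$, which is valid by (3). Let $\bar g_{ij}\in[0,\infty]$ be the supremum of the gap between $i$ and $j$ over all nondecreasing loss vectors that satisfy the records of this phase.

Then $\bar g_{ij}\ge g_{ij}$. The bounds $\bar g$ are monotone under inclusion of intervals, subadditive over adjacent intervals, and nonincreasing in time. We call a pair *found* if $\bar g_{ij}\le9b_{ij}$. This notion is used only in the analysis.

The next lemma says that one moving pair measures every interval that contains it.

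**Lemma 3.** *Let $(i,j)$ have level $\ell$, and let $v$ be an executed level-$\ell$ probe. If $|u_{i'j'}(v)|>2b_{ij}$ for some $i\le i'<j'\le j$, then $(i,j)$ is found.*

Many directions can also be tested together.

**Lemma 4.** *For any $y_1,\dots,y_n\in Z$ and any level $\ell$, there is a set of*

$$\mathcal O\big(h\,(1+n\beta^2/n_\ell+n(\beta/R)^\nu)\big)$$

*level-$\ell$ probes such that, for each pair $i<j$, one of them satisfies $|u_{ij}(v)|\ge\beta\max_k|u_{ij}(y_k)|$.*

Executing such a set is called *mixing* the points at level $\ell$.

**Surveys:** To *survey* level $\ell$, consider each block of that level, each side of its pivot, and each $k\in\{0,\dots,\Lambda\}$. On that side of the block, take the index nearest to the pivot whose pair with the pivot has $\omega\ge2^k\delta$, if there is one. Choose a point of $Z$ attaining this $\omega$. Mix the resulting points, at most $2n_\ell(\Lambda+1)$ in number, at level $\ell$.

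**Proposals:** Let $\bar\Phi$ be $\Phi$ with the current $\bar g$ in place of $g$, so that $\bar\Phi\le\Phi$. Proposals are taken from the compact convex set

$$P=\{y\in Z:\ x+y\in\mathcal B,\ \bar\Phi(y)\le-\alpha\Delta/2\},$$

which shrinks during the phase. The preparation and the choice of proposals depend on the norm.

*Euclidean rule.* Prepare by surveying all levels. The proposal $y_t$ is the point of least norm in $P$. It is accepted if $\sqrt S(y_t-y_{t-1})\in Z$, where $y_0=0$.

*General rule.* Call a level *fine* if $n_\ell>d/S$. A *link* is a pair formed by the pivot of a fine block and another index of that block. There are at most $dh$ links. Each link $e$ has a cap $B_e$, initially $\delta$. A point $y$ *overshoots* $e$ if $|u_e(y)|>2B_e$. To *register* $y$ is to replace every $B_e$ by $\max\{B_e,|u_e(y)|\}$.

Prepare in three steps:

1. Survey the levels that are not fine.
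2. While some point of $Z$ overshoots more than $S$ links, register it.
3. Mix the registered points, if any, at the largest fine level.

A proposal minimizes $\max_e|u_e(y)|/B_e$ over $P$, where an empty maximum is zero. It is accepted if it overshoots no link, and is registered otherwise.

> **Algorithm 1: `RANK-PROBE`**
>
> Set $x=0$ and $\Delta=G^2/(2\mu)$. While $\Delta>\epsilon$, run the following phase.
>
> 1. Run an ordinal round at $x$, and prepare according to the rule.
> 2. Until $S$ proposals are accepted or $P$ is empty, choose a proposal, execute it as a probe, and apply the acceptance test.
> 3. If $S$ proposals were accepted, add $1/20$ of their average to $x$.
> 4. Replace $\Delta$ by $(1-\alpha/80)\Delta$.
>
> Return $x$.

### 4.2 Convergence Guarantees

**Lemma 5.** *Under either rule, a phase executes $\mathcal O(h^2\Lambda S)$ probes. An accepted proposal $y$ satisfies $|u_{ij}(y)|\le10Sb_{ij}$ for every pair that was not yet found when $y$ was chosen.*

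**Theorem 3.** *Suppose that Assumptions 1 and 2 hold, $2\le R\le\infty$, and $0<\epsilon\le G^2/(2\mu)$. Algorithm 1 is deterministic and returns $x$ with $H(x)-H^*\le\epsilon$ after*

$$\mathcal O\Big(\kappa\,S\,\log^6\frac{dG^2}{\mu\epsilon}\Big)$$

*ordinal rounds. Here $S=\mathcal O(1+(d/R^2)^{1/4})$ for the Euclidean norm, and $S=\mathcal O(1+(d/R)^{1/3})$ for any norm.*

**Remark 2.** The instances (2) have $\kappa=1$, $G=\mathcal O(\sqrt d/\lambda)$ and $H(0)-H^*\ge\gamma^2/2$. At the accuracy of Theorem 1, the logarithm in Theorem 3 is therefore $\mathcal O(\log(1/\lambda))$. The two theorems match in both $d$ and $R$ up to powers of this logarithm.

**Remark 3.** In the Euclidean case with $R\ge\sqrt d$, and in particular with unrestricted broadcasts, the round count is $\tilde{\mathcal O}(\kappa)$. This uses the form of the penalty. Long probes suffer large curvature errors, but they are needed only at low levels, which contain few of the pairs. Theorem 2 shows that the factor $\kappa$ cannot be replaced by a polylogarithm of $\kappa$, even for informed algorithms.

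### 4.3 Discussion and Limitations

Our model ranks all groups at one common model, as the theory of Yue et al. (2021) requires. Their practical shortcut and their personalized method rank losses at client-specific models. Our lower bounds do not cover that feedback.

The algorithm assumes exact rankings, exact gradients and full participation. We count rounds only, and the search in the general rule may be computationally expensive. The bounds match for fixed $\kappa$ and high accuracy. At low accuracy the subgradient method can be faster, and we do not claim that the dependence on $\kappa$ or the logarithmic factors is optimal.

## 5 Conclusion

We studied the cost of using losses only through their ordering. For well-conditioned strongly convex losses, rankings allow a round count that is polylogarithmic in the accuracy. When broadcasts are bounded by a constant multiple of the bound on the minimizer, the price at high accuracy is $d^{1/4}$ in the Euclidean norm and $d^{1/3}$ in the worst norm, up to logarithms. We leave open whether $\tilde{\mathcal O}(d^{1/3})$ rankings suffice for informed algorithms on all convex losses, which would match Theorem 2.

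## Appendix: Detailed Proof

### A.1 Proof of Lemma 1

Let $\|\theta\|\le R$. Every vertex has degree at most four. In the Euclidean case this gives $\sum_e(\theta_v-\theta_{v'})^2\le8R^2$, and in the $\ell_1$ case it gives $\sum_e|\theta_v-\theta_{v'}|\le4R$. In both cases at most $Q$ differences reach $\gamma$.

Since $|\theta_v-\theta_{v'}|\le2R$ and $\gamma\le1$, we have $z_i<z_j$ whenever $i<j$, with one exception. The exception is $(i,j)=(2e-1,2e)$ for a live edge $e$ with $\theta_v-\theta_{v'}\ge\gamma$. This proves the first claim. It also shows that, on $R\mathcal B$ and up to a constant,

$$H(\theta)=\tfrac12\|\theta\|_2^2-a\theta_{v_0}+a\sum_{(v,v')\text{ live}}(\theta_v-\theta_{v'}-\gamma)_+.\tag{5}$$

The proposed point has $\|\theta^*\|_2^2\le\gamma^2M^3$ and $\|\theta^*\|_1=a\le\gamma M^2$, so it lies in $\mathcal B$ in both cases.

At $\theta^*$, the hinges off the path are inactive and those on the path are at their kinks. Give the edge $(v_{j-1},v_j)$ the multiplier $t_j=\sum_{i\ge j}\theta^*_{v_i}\in[0,a]$, and put $t_0=a$ and $t_M=0$. The resulting subgradient has coordinate $\theta^*_{v_j}-t_j+t_{j+1}=0$ at $v_j$ and vanishes elsewhere. Thus $\theta^*$ is a local minimizer of the convex function $H$, and hence the global one.

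Finally, (5) gives $H(0)-H^*\le a\gamma M\le\gamma^2M^3$. ∎

### A.2 Proof of Lemma 2

We disclose extra information alongside the answers, and let $\mathcal F$ be generated by everything disclosed. Each disclosure concerns one permutation and is chosen from earlier disclosures. The conditional law is therefore always uniform on a product $A_1\times\dots\times A_N$.

We maintain a set $I_n$ of *pinned* inputs, initially empty, on which all members of $A_n$ agree. We call $\pi_n$ *clean* if the conditional probability of $\pi_n(i)=o$ is at most $16/W$ for every $i\notin I_n$ and every $o$.

**Part I: Bounding the number of pins.** Define

$$\Psi_n=\ln\frac{(W-|I_n|)!}{|A_n|}+\min\{|I_n|,W/2\}.$$

The first term is nonnegative, so $|I_n|\le2\Psi_n$. Initially $\Psi_n=0$. Answering a yes-or-no question raises $\Psi_n$ by at most $\ln2$ in expectation.

To clean $\pi_n$, repeat the following step while $|I_n|<W/2$ and $\pi_n$ is not clean. Take an unpinned $i$ and an $o$ for which $p=\Pr(\pi_n(i)=o)>16/W$. Disclose whether $\pi_n(i)=o$, and pin $i$ if so. Since $p(W-|I_n|)>8$, the expected change in $\Psi_n$ is

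$$p\Big(1+\ln\frac1{p(W-|I_n|)}\Big)+(1-p)\ln\frac1{1-p}\le p(2-\ln8)<0.$$

Each step pins an input or shrinks $A_n$, so the procedure ends. If $|I_n|$ reaches $W/2$, disclose all of $\pi_n$ and pin every input. This does not raise $\Psi_n$. In either case $\pi_n$ ends up clean.

**Part II: Moving the frontier.** Start with $\phi=1$. Before each round, the following invariant holds:

- The permutations $\pi_1,\dots,\pi_{\phi-1}$ are fully disclosed.
- The remaining permutations are clean.
- If $\phi\le N$, then $o_{\phi-1}\notin I_\phi$.

If $\phi=N+1$, nothing remains to disclose. Otherwise we process the round in two steps.

1. Answer the questions about the permutations $\pi_n$ with $n>\phi$, and clean these permutations.
2. Disclose $\pi_\phi$. Let $\phi'$ be the least $n>\phi$ with $o_{n-1}\notin I_n$, or $N+1$ if there is none. Disclose all permutations before $\pi_{\phi'}$, and replace $\phi$ by $\phi'$.

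This answers every question of the round and preserves the invariant. For the permutations disclosed in step 2, we freeze $I_n$ and $\Psi_n$ at their values just before that step. By Part I, the expected total number of pins at the end is at most $2CQ$.

**Part III: Bounding the advance.** Consider the moment after step 1. For an output $o$ of $\pi_\phi$, let $f(o)$ be the number of consecutive pinned inputs met when following $o$ through $\pi_{\phi+1},\pi_{\phi+2},\dots$. The function $f$ is known at this moment, and $\phi'-\phi=1+f(o_\phi)$.

Step 1 does not affect $\pi_\phi$. Hence $o_\phi$ has point masses at most $16/W$, and it lies in $Y=[W]\setminus\pi_\phi(I_\phi)$. The conditional mean of $f(o_\phi)$ is therefore at most $\frac{16}W\sum_{o\in Y}f(o)$. The chains counted in this sum are disjoint, and we charge the sum to their pins.

No pin is charged twice. Indeed, suppose that a pin of $\pi_n$ is charged at frontier $\phi$, and consider a later frontier $\phi''<n$. The chain leading to this pin passes through a pinned input of $\pi_{\phi''}$. Its output at that stage is therefore outside the later set $Y$.

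Summing over the rounds gives

$$\mathbb E\phi\le1+C+\frac{16}W\cdot2CQ\le1+33C.$$

The other assertions follow from the product structure and the invariant. ∎

### A.3 Proof of Theorems 1 and 2

**Part I: Bounded broadcasts.** Draw the permutations uniformly and fix the random bits of the algorithm so that it succeeds with probability at least $1/2$. Its initial information and the gradients do not depend on the permutations. By Lemma 1, it is a strategy of the kind in Lemma 2.

On success, strong convexity gives $\|\hat\theta-\theta^*\|_2^2\le0.002\gamma^2M^3$. In each layer, guess a vertex at which $\hat\theta$ is largest. A wrong guess in layer $j$ forces a squared error of at least $\gamma^2(M-j)^2/2$ in that layer. If all guesses with $j\ge M/2$ were wrong, the total squared error would be at least

$$\frac{\gamma^2}6\lfloor M/2\rfloor^3\ge\frac{\gamma^2M^3}{162}>0.002\gamma^2M^3.$$

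Success therefore requires a correct guess of some $v_j$ with $j\ge M/2$.

Suppose that $\phi\le N/2$. Each such $v_j$ is then the image of $o_\phi$ under a bijection determined by $\pi_{\phi+1},\dots,\pi_N$. Given $\mathcal F$, this bijection is independent of $o_\phi$, so each guess is correct with probability at most $16/W$. By Markov's inequality,

$$\frac12\le\frac{2(1+33C)}N+\frac{16M}W.$$

Since $W\ge8M_0^2$, the last term is at most $2/M_0\le1/4$. Hence $1+33C\ge N/8$. As $W\le d$, we have $N=\Omega(M_0/\log d)$, which proves Theorem 1.

**Part II: Unrestricted broadcasts.** Take the $\ell_1$ instance built with $R=2$, and add $i\,\psi(\theta)$ to $L_i$, where

$$\psi(\theta)=8\zeta D\min_{\theta'\in\mathcal B}\|\theta-\theta'\|_2^2.$$

The function $\psi$ is convex and $16\zeta D$-smooth. Since $a\le1$ and $D\le d$, the new losses have $\mu=1$ and $L=\mathcal O(d^2/\lambda)$. The objective is unchanged on $\mathcal B$ and, by (1), does not decrease elsewhere. Thus $\theta^*$, $H^*$ and $H(0)$ are unchanged.

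If $\|\theta\|_1\ge2$, then $\psi(\theta)\ge8\zeta(\|\theta\|_1-1)^2\ge4\zeta\|\theta\|_1$. Also $z_j-z_i\ge-2\|\theta\|_1$ for $i<j$. The ranking is then $L_1<\dots<L_d$ and reveals nothing.

If $\|\theta\|_1\le2$, the added terms only increase $L_j-L_i$ for $i<j$, so the first claim of Lemma 1 still holds. Part I now applies without change. ∎

### A.4 Proof of Lemmas 3 and 4

**Lemma 3.** Write $b=b_{ij}$. At every point queried by the probe, the error in (3) is at most $n_\ell\delta$.

First take any pair $e$ inside $[i,j]$ with $|u_e(v)|>b$. Since $2^{-\Lambda}|u_e(v)|\le\delta\le b$, some queried displacement $v'=\pm2^{-k}v$ has $b<u_e(v')\le2b$. As $g_e\le g_{ij}$, (3) shows that the two groups of $e$ are strictly reversed there. The resulting record gives $\bar g_e\le3b$.

Now suppose that $|u_{i'j'}(v)|>2b$. Then $\bar g_{i'j'}\le3b$. Since $u_{i'j'}=u_{ij'}-u_{ii'}$, one of $|u_{ij'}(v)|$ and $|u_{ii'}(v)|$ exceeds $b$. In either case monotonicity gives $\bar g_{ii'}\le3b$. In the same way, $\bar g_{j'j}\le3b$. Subadditivity yields $\bar g_{ij}\le9b$. ∎

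**Lemma 4.** Let $k_0$ be the largest integer with $\beta^2k_0\le n_\ell$ that also satisfies

- $2\beta\sqrt{k_0}\le R-1$ in the Euclidean case;
- $\beta k_0\le R-1$ in the general case.

Since $\beta\le1/2$ and $R\ge2$, we have $k_0\ge1$ and $1/k_0=\mathcal O(\beta^2/n_\ell+(\beta/R)^\nu)$.

Split the points into batches of size at most $k_0$. For one batch, let $v=\beta\sum_k\pm y_k$ with independent uniform signs. By Markov's inequality, $\|v\|_2\le2\beta\sqrt{k_0}\max_k\|y_k\|_2$ with probability at least $3/4$. On this event $v$ is a level-$\ell$ probe. In the general case, the bound on $\|v\|$ follows from the triangle inequality.

Fix a pair and condition on all signs except that of the largest $|u_{ij}(y_k)|$ in the batch. At least one value of the remaining sign makes $|u_{ij}(v)|$ at least $\beta$ times this largest value. Thus $v$ is a probe that serves the pair with probability at least $1/4$.

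Some choice of signs therefore serves a quarter of the pairs not yet served, and $\mathcal O(h)$ choices serve all pairs. Summing over the batches proves the lemma. ∎

### A.5 Proof of Lemma 5

**Part I: Surveys.** Every surveyed level has $n_\ell(\beta/R)^\nu\le S$. Under the Euclidean rule this follows from $n_\ell\le d\le S^4R^2$. Under the general rule it follows from $n_\ell\le d/S\le S^2R$. By Lemma 4, the surveys use $\mathcal O(h^2\Lambda S)$ probes in total.

We claim that a pair on a surveyed level that is not found satisfies

$$\beta\omega_{ij}\le8b_{ij}.\tag{6}$$

This is clear if $\omega_{ij}<2\delta$. Otherwise, let $m$ be the pivot. Since $\omega_{ij}\le\omega_{im}+\omega_{mj}$, we may assume by symmetry that $\omega_{im}\ge\omega_{ij}/2$. Choose $k$ with $2^k\delta\le\omega_{im}<2^{k+1}\delta$.

The survey selected an index $i'\in[i,m)$ with $\omega_{i'm}\ge2^k\delta>\omega_{ij}/4$. Some executed probe of this level thus has $|u_{i'm}(v)|\ge\beta\omega_{ij}/4$. Lemma 3 gives (6).

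**Part II: The Euclidean rule.** The sets $P$ are nested and convex, and each proposal has least norm. Hence

$$\|y_t\|_2^2\ge\|y_{t-1}\|_2^2+\|y_t-y_{t-1}\|_2^2.$$

All proposals lie in the Euclidean ball $Z$, so fewer than $S$ of them are rejected.

Let $y_t$ be accepted, and let $(i,j)$ be a pair not yet found when it was chosen. Lemma 3 gives $|u_{ij}(y_{t-1})|\le2b_{ij}$. With (6) and $\beta=S^{-3/2}$, we obtain

$$|u_{ij}(y_t)|\le2b_{ij}+\omega_{ij}/\sqrt S\le10Sb_{ij}.$$

**Part III: Counting probes under the general rule.** Each cap can double at most $\Lambda$ times. The preparation therefore registers at most $dh\Lambda/S$ points. At the largest fine level we have $n_\ell>d/S$. Together with $d\le S^3R$, Lemma 4 shows that mixing these points takes $\mathcal O(h^2\Lambda S)$ probes.

To count rejections, stop the phase at any time and let $y^\circ$ be the latest proposal. It belongs to every earlier set $P$. At the end of the preparation it overshoots a set $X$ of at most $S$ links. Since caps only grow, it never overshoots a link outside $X$ afterwards.

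Consider a rejected proposal $y$, with $\rho=\max_e|u_e(y)|/B_e>2$. Some link attaining this maximum also has $|u_e(y^\circ)|/B_e\ge\rho$. Otherwise a small step from $y$ toward $y^\circ$ would lower the maximum while staying in $P$.

This link lies in $X$, and registering $y$ at least doubles its cap. Hence there are at most $S\Lambda$ rejections.

**Part IV: Accepted proposals under the general rule.** Let $y$ be accepted, and let $(i,j)$ be a pair not yet found when it was chosen. If its level is not fine, (6) gives $|u_{ij}(y)|\le\omega_{ij}\le8Sb_{ij}$.

Suppose that its level is fine. For every link with $B_e>\delta$, some executed probe has $|u_e(v)|\ge B_e/S$, and this probe is valid at all fine levels. This holds after the mixing, and it persists because each later registered point is itself executed.

The pair splits at its pivot into at most two links. By Lemma 3, each has $B_e\le\max\{\delta,2Sb_{ij}\}=2Sb_{ij}$. Since $y$ overshoots neither, $|u_{ij}(y)|\le8Sb_{ij}$. ∎

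### A.6 Proof of Theorem 3

We show that $x\in\mathcal B$ and $H(x)-H^*\le\Delta$ before every phase. This holds initially, because $H$ is $\mu$-strongly convex and has a subgradient of Euclidean norm at most $G$ at $0$.

**Part I: The set $P$ becomes empty.** Put $y^*=\alpha(\theta^*-x)$. Then $\|y^*\|\le2\alpha\le1$, and strong convexity gives $\|y^*\|_2\le r$. Thus $y^*\in Z$, and also $x+y^*\in\mathcal B$. By (4) and the convexity of $H$,

$$\bar\Phi(y^*)\le\Phi(y^*)\le-\alpha(H(x)-H^*).$$

If $P$ is empty, it follows that $H(x)-H^*<\Delta/2$, and the updated bound is valid.

**Part II: Averaging the accepted proposals.** Otherwise, let $y_1,\dots,y_S$ be the accepted proposals. Let $\bar g^t$ denote the bounds in force when $y_t$ was chosen. Fix a pair $(i,j)$. Each $t$ falls into one of three cases.

- The pair was already found when $y_t$ was chosen. Then $u_{ij}(y_t)\le9b_{ij}+(u_{ij}(y_t)-\bar g^t_{ij})_+$.
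- The pair is still not found after $y_t$ is executed. Then $u_{ij}(y_t)\le2b_{ij}$ by Lemma 3.
- The pair becomes found through $y_t$. This happens for at most one $t$, and then $u_{ij}(y_t)\le10Sb_{ij}$ by Lemma 5.

The step $v=\frac1{20S}\sum_ty_t$ therefore satisfies

$$u_{ij}(v)\le b_{ij}+\frac1{20S}\sum_t(u_{ij}(y_t)-\bar g^t_{ij})_+.$$

Level $\ell$ contains at most $n_\ell4^{\ell-1}$ pairs, and $2\lambda\le4/d^2$. Hence

$$2\lambda\sum_{i<j}(b_{ij}-g_{ij})\le\frac4{d^2}\sum_{\ell=1}^hn_\ell^24^{\ell-1}\delta=\frac{4h\,4^{h-1}}{d^2}\delta\le4h\delta.$$

Each $y_t$ had $\bar\Phi(y_t)\le-\alpha\Delta/2$ when it was chosen. The last two displays give

$$\Phi(v)\le-\frac{\alpha\Delta}{40}+4h\delta.$$

By (4), with $\delta=2Lr^2$ and $\|v\|_2\le r$,

$$H(x+v)-H(x)\le-\frac{\alpha\Delta}{40}+9hLr^2=-\frac{\alpha\Delta}{40}+18h\kappa\alpha^2\Delta=-\frac{\alpha\Delta}{80}.$$

Convexity gives $x+v\in\mathcal B$, so the invariant is preserved.

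**Part III: Counting rounds.** Put $\Lambda_0=\log(dG^2/(\mu\epsilon))$. There are $\mathcal O(h\kappa\Lambda_0)$ phases. In each of them $\Delta>\epsilon$ and $Lr=\sqrt{2\mu\Delta}/(1440h)$, so $h\le\Lambda=\mathcal O(\Lambda_0)$.

By Lemma 5, a phase executes $\mathcal O(h^2\Lambda S)$ probes, each of which takes $\mathcal O(\Lambda)$ rounds. Every broadcast has norm at most $1+(R-1)=R$. The total is $\mathcal O(\kappa S\Lambda_0^6)$ rounds. ∎
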